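# Online Denoising of Clustered Data in Arbitrary Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stream of $T$ points of $\mathbb R^d$, taking at most $k$ distinct values, is observed in Gaussian noise, and each point must be estimated on arrival. Known guarantees against the best denoising rule in hindsight deteriorate exponentially with $d$, even when all the data are available at once. We construct a quasi-Bayesian procedure whose regret is at most of order $kd\log^2(Td)(\log\log(Td))^2$. The constant is universal, neither $k$ nor $T$ is known, and nothing is assumed about the norms, separation, frequencies or order of the clusters. For $d\ge2$, $k\ge\log T$ and $kd\le T^{1/4}$, we show that this is minimax optimal up to the iterated logarithm. As a consequence, the score of any mixture of $k$ Gaussians with identity covariance can be learned from $n$ samples at the rate $kd/n$, up to logarithmic factors.

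## 1 Introduction

The compound decision problem of Robbins (1951) and its sequential version (Hannan, 1957; Samuel, 1965; Gilliland, 1968) are among the earliest problems of regret minimization. In the Gaussian case, an arbitrary deterministic sequence $\theta_1,\dots,\theta_T\in\mathbb R^d$ is observed through
$$X_t=\theta_t+Z_t,\qquad Z_t\ \text{i.i.d.}\ \mathcal N(0,I_d).$$
At time $t$ the forecaster outputs an estimate $\hat\theta_t$ based on $X_1,\dots,X_t$. It never sees $\theta_t$ or its own loss. Let $\mathcal R(\theta,\delta)=\mathbb E|\delta(\theta+Z)-\theta|^2$ be the risk of a rule $\delta:\mathbb R^d\to\mathbb R^d$, where $|\cdot|$ is the Euclidean norm. The forecaster is judged by
$$\mathrm{Reg}_T=\sum_{t=1}^T\mathbb E|\hat\theta_t-\theta_t|^2-\inf_\delta\sum_{t=1}^T\mathcal R(\theta_t,\delta),\tag{1}$$
where the infimum is over all measurable rules.

Most of what is known concerns fixed dimension. For bounded means, Susarla (1974) gives sequential procedures with regret close to $\sqrt T$. In the batch problem, where the whole sample is seen first, Jiang and Zhang (2009) obtain polylogarithmic bounds for $d=1$. If moreover the means are i.i.d. and bounded, the optimal total regret is of order $(\log T/\log\log T)^2$ (Polyanskiy and Wu, 2021; Chen and Wu, 2026).

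We are interested in clustered streams, where the $\theta_t$ take at most $k$ values. The closest earlier work is that of Saha and Guntuboyina (2020). They show that the batch maximum likelihood denoiser is within total squared distance $C_d\,k(\log T)^{O(d)}$ of the best rule. The exponent is linear in $d$, so the bound is uninformative once $d$ is much larger than $\log T/\log\log T$. Yet the best rule has only $k(d+1)$ parameters. Can the regret be nearly linear in $kd$?

For estimating the mixture *density*, linear dependence on $d$ is known (Ashtiani et al., 2020; Doss et al., 2023), and Lee and Ma (2026) give dimension-free comparisons between $f$-divergences of Gaussian mixtures. Denoising, however, depends on the gradient of the log-density. The conversion used by Jiang and Zhang and by Saha and Guntuboyina costs a power of the logarithm of a floor on the density, and typical density values are exponentially small in $d$. As far as we know, the question has remained open in both the batch and the sequential settings.

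Our main contribution is a positive answer in the sequential setting, and hence in both. Our bound holds for every sequence with at most $k$ values in $\mathbb R^d$. We also prove a lower bound of order $kd\min(k,\log T)\log T$, so the parametric order $kd\log T$ is unattainable when $k$ grows. The results are statistical: our procedure is explicit, but it does not run in polynomial time.

The procedure maintains a Gibbs quasi-posterior over lists of centers of all lengths, under a prior that decays geometrically in the length. Li, Guedj and Loustau (2018) use this construction for the online $k$-means loss. We weight lists by Stein's unbiased risk estimate, as in Leung and Barron (2006) and Dalalyan and Tsybakov (2008). Ghosh et al. (2025) obtain fast batch rates for this estimate through functional inequalities. Two further ingredients remove the dependence on dimension and radius. The first is a dimension-free variance inequality, which extends a one-dimensional polynomial argument of Chen and Wu (2026). The second is a screening step that reduces each round to a problem in a ball of radius $O(\sqrt{\log(Td)})$ around the unknown $\theta_t$.

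Section 2 describes the procedure. Section 3 states the upper and lower bounds, and Section 4 applies them to score estimation. All proofs are gathered in Section 5, except for an extension to clusters of positive dimension, which is treated in Appendix A.

## 2 A quasi-Bayesian procedure for online denoising

Throughout, $C$ denotes a positive universal constant that may change between occurrences, and $N_0$ is a sufficiently large universal integer. The procedure has one integer parameter $N\ge N_0$, and we write $L=\log N$. The standard Gaussian density, in any dimension, is $\varphi$.

A *configuration* is a list $\mathbf c=((c_1,w_1),\dots,(c_k,w_k))$ of centers $c_j\in\mathbb R^d$ and weights $w_j\in\{1,\dots,N\}$. Its length $|\mathbf c|=k$ is between $1$ and $N$. Let $\mathcal C$ be the set of configurations. Each of them defines a posterior mean rule
$$\delta_{\mathbf c}(x)=\sum_jp_j(x)c_j,\qquad p_j(x)=\frac{w_je^{-|x-c_j|^2/2}}{\sum_iw_ie^{-|x-c_i|^2/2}}.$$
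We attach two observable losses to a configuration, the $k$-means loss and Stein's risk estimate:
$$\ell(\mathbf c,x)=\min_j|x-c_j|^2,\qquad S(\mathbf c,x)=|\delta_{\mathbf c}(x)-x|^2+2\operatorname{div}\delta_{\mathbf c}(x).$$
Here $\operatorname{div}\delta_{\mathbf c}=\sum_jp_j|c_j-\delta_{\mathbf c}|^2$. Gaussian integration by parts (Stein, 1981) gives
$$\mathbb E\,S(\mathbf c,\theta+Z)=\mathcal R(\theta,\delta_{\mathbf c})+d.\tag{2}$$

Since the centers are unbounded, the prior has to place them near the data. The *birth kernel* $\mathcal B_x$ acts on a list as follows. It draws $m\ge1$ with probability $2^{-m}$, appends $m$ independent pairs, and keeps at most the first $N$ pairs. Each new center is uniform on $N^{-3}\mathbb Z^d\cap(x+[-N,N]^d)$, and its weight is independent and uniform on $\{1,\dots,N\}$. This is a birth move in the sense of Green (1995), and we mix it in as in the fixed-share method of Herbster and Warmuth (1998).

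Let $\operatorname{clip}$ be the projection of $\mathbb R$ onto $[-1/16,1/16]$, and set
$$\varepsilon=N^{-7},\qquad R=\sqrt d+\sqrt{6L},\qquad \lambda=\frac1{AL(\log L)^2},$$
where the universal constant $A$ is fixed in Section 5.2.

**Algorithm 1: the screened quasi-Bayesian denoiser.**

Output $\hat\theta_1=X_1$, and let $\rho_2$ be the law obtained by applying $\mathcal B_{X_1}$ to the empty list. For $t\ge2$, observe $X_t$ and do the following.

1. **Screen.** Let $\tilde\rho_t\propto u_t\rho_t$, where
$$u_t=\mathbf 1\{v_t\ge\varepsilon\}+\varepsilon v_t,\qquad v_t(\mathbf c)=\frac{e^{-\ell(\mathbf c,X_t)/4}}{\mathbb E_{\mathbf c'\sim\rho_t}e^{-\ell(\mathbf c',X_t)/4}}.$$
2. **Predict.** Let $\tilde\theta_t=\mathbb E_{\mathbf c\sim\tilde\rho_t}\delta_{\mathbf c}(X_t)$. Output its projection $\hat\theta_t$ onto the ball of radius $R$ around $X_t$.
3. **Reweight.** With $\Gamma_t(\mathbf c,\mathbf c')=\operatorname{clip}\big(\lambda[S(\mathbf c,X_t)-S(\mathbf c',X_t)]\big)$, let
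$$\rho_t^+(\mathbf c)\propto\tilde\rho_t(\mathbf c)\exp\big(-\mathbb E_{\mathbf c'\sim\tilde\rho_t}\Gamma_t(\mathbf c,\mathbf c')\big).$$
4. **Add centers.** Let $\rho_{t+1}=(1-1/N)\rho_t^++(1/N)\rho_t\mathcal B_{X_t}$.

All these distributions have finite support. Screening almost removes the configurations that fit $X_t$ much worse than average, and it boosts those that fit much better. In the analysis, any substantial effect of this step raises the mass of the comparator enough to pay for it.

## 3 Minimax regret bounds

Our upper bounds rest on the following variance inequality.

**Proposition 1.** *There is a universal constant $C_0$ with the following property. Let $r\ge2$ and $X\sim\mathcal N(\theta,I_d)$. If all centers of $\mathbf c$ and $\mathbf c'$ are within distance $r$ of $\theta$, then*
$$\mathbb E\big[S(\mathbf c,X)-S(\mathbf c',X)\big]^2\le C_0r^2(\log r)^2\,\mathbb E|\delta_{\mathbf c}(X)-\delta_{\mathbf c'}(X)|^2+e^{-r^2}.$$

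Neither the dimension nor the number of centers appears. Screening allows us to take $r^2$ of order $L$, which explains the choice of $\lambda$.

### 3.1 Regret bounds for a known horizon

**Theorem 1.** *Let $N\ge\max(T,d,N_0)$. For every sequence $\theta_1,\dots,\theta_T\in\mathbb R^d$ and every $\mathbf c\in\mathcal C$ with $\max_t\ell(\mathbf c,\theta_t)\le L$, Algorithm 1 satisfies*
$$\sum_{t=1}^T\mathbb E|\hat\theta_t-\theta_t|^2\le\sum_{t=1}^T\mathcal R(\theta_t,\delta_{\mathbf c})+C|\mathbf c|\,d\,L^2(\log L)^2.$$

In this statement the means may all be distinct, as long as each is within $\sqrt L$ of a center of the comparator. When they take few values, the best measurable rule is itself such a comparator.

**Corollary 1.** *If $N\ge\max(T,d,N_0)$ and the sequence takes at most $k$ distinct values, then Algorithm 1 satisfies $\mathrm{Reg}_T\le Ckd\,L^2(\log L)^2$.*

### 3.2 Adaptation to the horizon

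Algorithm 1 does not use $k$, and restarts remove its need for $T$. For $i=0,1,\dots$, run a fresh copy with parameter $N^{(i)}=\max(d,N_0)^{2^i}$ for $N^{(i)}$ rounds. Write $L_T=\log(16Td)$.

**Corollary 2.** *For all $T,k,d$ and every sequence taking at most $k$ distinct values up to time $T$, the restarted procedure satisfies*
$$\mathrm{Reg}_T\le Ckd\,L_T^2(\log L_T)^2.$$

### 3.3 Minimax regret

Let $\mathcal V_T(k,d)$ be the infimum, over all possibly randomized sequential procedures, of the supremum of (1) over sequences with at most $k$ distinct values.

**Theorem 2.** *If $d\ge2$, $T\ge N_0$ and $kd\le T^{1/4}$, then*
$$C^{-1}kd\,\min(k,\log T)\log T\le\mathcal V_T(k,d)\le Ckd\,(\log T)^2(\log\log T)^2.$$

For $k\ge\log T$, the minimax regret is thus $kd\log^2T$ up to a factor $(\log\log T)^2$. For smaller $k$, our bounds leave an additional gap of $(\log T)/k$. One logarithm in the lower bound comes from summing errors of order $1/t$. The other arises because overlapping clusters can be perturbed in ways that change the best rule much more than they change the law of the data.

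## 4 Score estimation for Gaussian mixtures

Let $\mathcal F_{k,d}$ be the set of all densities $f=\sum_{j=1}^k\pi_j\varphi(\cdot-c_j)$ on $\mathbb R^d$, with arbitrary centers and mixing proportions. The score $\nabla\log f$ is the object learned by diffusion models. Gatmiry, Kelner and Lee (2024) and Chen, Kontonis and Shah (2024) estimate it with an emphasis on running time, under bounds on the parameters and with sample sizes superpolynomial in $k$. Our results determine its statistical complexity up to logarithmic factors. Let
$$\mathcal M_n(k,d)=\inf_{\hat s}\sup_{f\in\mathcal F_{k,d}}\mathbb E\int|\hat s-\nabla\log f|^2f,$$
where $\hat s$ is built from $n$ independent draws from $f$.

**Theorem 3.** *For all $n,k,d$,*
$$\mathcal M_n(k,d)\le C\,\frac{kd\,L_n^2(\log L_n)^2}{n},$$
*and the estimator does not depend on $k$. If $d\ge2$, $n\ge N_0$ and $kd\le n^{1/4}$, then $\mathcal M_n(k,d)\ge C^{-1}kd\min(k,\log n)/n$.*

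## 5 Proofs

### 5.1 Proof of Proposition 1

We begin with a Bernstein inequality for polynomials. Its proof is a multivariate version of that of Chen and Wu (2026, Lemma 9; see also their Proposition 13), combined with the classical logarithmic bound for triangular truncation (Kwapień and Pełczyński, 1970).

**Lemma 1.** *Let $\omega=e^V\varphi$ on $\mathbb R^d$, where $V$ is smooth and $|\nabla V|\le\tau$. Every polynomial $P$ of degree at most $M$ satisfies*
$$\|\nabla P\|_{L^2(\omega)}\le\big(\sqrt M+\tau+\tau\lceil\log_2(M+1)\rceil\big)\|P\|_{L^2(\omega)}.$$

*Proof.* Work in $L^2(\omega)$. Let $\Pi_j$ be the orthogonal projection onto the polynomials of degree at most $j$ that are orthogonal to all polynomials of degree less than $j$. It acts coordinatewise on vector fields. Put $P_j=\Pi_jP$.

For a polynomial $Q$ of degree less than $j$, we have $\langle P_j,\partial_lQ\rangle=0$, so integration by parts gives
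$$\langle\partial_lP_j,Q\rangle=\langle(z_l-\partial_lV)P_j,Q\rangle.$$
Moreover $\langle z_lP_j,Q\rangle=0$ if $\deg Q<j-1$. Hence, for $j\ge1$,
$$\nabla P_j=a_j-\sum_{i<j}\Pi_i(P_j\nabla V),\qquad a_j:=\Pi_{j-1}(zP_j).\tag{3}$$
The polynomial $z\cdot\nabla P_j-jP_j$ has degree less than $j$. Therefore
$$j\|P_j\|^2=\langle\nabla P_j,zP_j\rangle=\langle\nabla P_j,a_j\rangle=\|a_j\|^2-\langle P_j\nabla V,a_j\rangle,$$
which implies $\|a_j\|\le(\sqrt j+\tau)\|P_j\|$. The $a_j$ are orthogonal, so $\|\sum_ja_j\|\le(\sqrt M+\tau)\|P\|$.

It remains to bound $\sum_{0\le i<j\le M}\Pi_i(P_j\nabla V)$. Group the pairs $i<j$ by the highest binary digit at which they differ. There are $\lceil\log_2(M+1)\rceil$ groups. Each is a union of rectangles $I\times J$ in which the sets $I$ are pairwise disjoint, as are the sets $J$. Multiplication by $\nabla V$ has norm at most $\tau$, so by orthogonality each group contributes a term of norm at most $\tau\|P\|$. Summing (3) over $j$ proves the lemma. ∎

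Now take $\theta=0$. Write $\|\cdot\|_p$ for the norm of $L^p(\varphi)$, using the Frobenius norm for matrices. Put
$$E_a(z)=e^{a\cdot z-|a|^2/2}=\sum_{j\ge0}E_{a,j}(z),$$
where $E_{a,j}$ is the term homogeneous of degree $j$ in $a$. It is a multiple of the $j$th Hermite polynomial of $a\cdot z/|a|$, with
$$\|E_{a,j}\|_2=|a|^j/\sqrt{j!},\qquad\nabla E_{a,j}=aE_{a,j-1}.\tag{4}$$
Gaussian hypercontractivity (Janson, 1997, Chapter 5) gives $\|E_{a,j}\|_4\le3^{j/2}\|E_{a,j}\|_2$.

Let $\mu,\mu'$ be the probability measures obtained by normalizing the weights of $\mathbf c,\mathbf c'$. With $F_\mu=\int E_c\,d\mu(c)$ we have $\delta_{\mathbf c}=\nabla\log F_\mu$. Set $\Delta=\delta_{\mathbf c}-\delta_{\mathbf c'}$, $F=F_\mu F_{\mu'}$ and $\omega=F^{-2}\varphi$. Then
$$W:=F\Delta=\iint(c-c')e^{c\cdot c'}E_{c+c'}\,d\mu(c)\,d\mu'(c').$$
Since $|\nabla\log F|\le2r$, Lemma 1 applies to $\omega$ with $\tau=4r$, and
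$$\|W\|_{L^2(\omega)}=\|\Delta\|_2,\qquad\|\nabla\Delta\|_2\le\|\nabla W\|_{L^2(\omega)}+2r\|\Delta\|_2.\tag{5}$$

By Jensen's inequality, $F(z)\ge e^{a\cdot z-r^2}$ for some $|a|\le2r$. Thus $\|1/F\|_4\le e^{9r^2}$, and Hölder's inequality gives $\|G\|_{L^2(\omega)}\le e^{9r^2}\|G\|_4$ for every $G$. Take $M=\lceil250r^2\rceil$. For $|a|\le2r$,
$$\sum_{j\ge M}\|E_{a,j}\|_4\le\sum_{j\ge M}(12er^2/j)^{j/2}\le2e^{-M}.$$
Let $P$ be the vector of polynomials obtained from $W$ by truncating $E_{c+c'}$ at degree $M$. By (4), both $\|W-P\|_{L^2(\omega)}$ and $\|\nabla(W-P)\|_{L^2(\omega)}$ are at most $8r^2e^{-240r^2}$. Applying Lemma 1 to each coordinate of $P$ and using (5), we get
$$\|\nabla\Delta\|_2\le Cr\log r\,\|\Delta\|_2+e^{-r^2}.\tag{6}$$

Finally,
$$S(\mathbf c,Z)-S(\mathbf c',Z)=\Delta\cdot(\delta_{\mathbf c}+\delta_{\mathbf c'})-2(Z\cdot\Delta-\operatorname{div}\Delta).$$
For a smooth Lipschitz field, the second-order Stein identity (Bellec and Zhang, 2021) states that
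$$\mathbb E(Z\cdot\Delta-\operatorname{div}\Delta)^2=\mathbb E|\Delta|^2+\mathbb E\operatorname{tr}\big((\nabla\Delta)^2\big).$$
The second moment in Proposition 1 is therefore at most $8(r^2+1)\|\Delta\|_2^2+8\|\nabla\Delta\|_2^2$. We conclude by (6), since $16e^{-2r^2}\le e^{-r^2}$. ∎

### 5.2 Proof of Theorem 1

Set $r=20\sqrt L$ and $B=C_0r^2(\log r)^2$. Fix $A$ large enough that
$$1/\lambda\ge\max(2B,96r^2).\tag{7}$$

We use two elementary facts about any configuration. Its normalized weights $\bar w_j$ are at least $N^{-2}$, and
$$\tfrac12\sum_jp_j|x-c_j|^2=-\log\sum_j\bar w_je^{-|x-c_j|^2/2}-\mathrm{KL}(p,\bar w).$$
It follows that
$$|\delta_{\mathbf c}(x)-x|^2\le\sum_jp_j|x-c_j|^2\le\ell(\mathbf c,x)+4L.\tag{8}$$
Also, if the centers move with velocities $\dot c_j$, then
$$\dot\delta_{\mathbf c}(x)=\sum_jp_j\dot c_j+\operatorname{Cov}_{j\sim p}\big(c_j,(x-c_j)\cdot\dot c_j\big).\tag{9}$$
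By Cauchy–Schwarz and (8), this has norm at most $(1+\ell(\mathbf c,x)+4L)\max_j|\dot c_j|$.

**The comparator path.** Rename the comparator $\mathbf c^\dagger$, and let $k=|\mathbf c^\dagger|$. Round its centers to $N^{-3}\mathbb Z^d$ to obtain $\mathbf c^\star$. Each center moves by at most $N^{-5/2}$, so every $\theta_t$ is within $\sqrt{2L}$ of a center of $\mathbf c^\star$.

Let $\mathbf c_t^\star$ list the pairs of $\mathbf c^\star$ whose center is within $r$ of one of $\theta_1,\dots,\theta_{t-1}$, in order of first inclusion, with ties broken by index. These lists are deterministic. Call $t$ a *birth round* if $\mathbf c_{t+1}^\star\ne\mathbf c_t^\star$, and *ordinary* otherwise. There are at most $k$ birth rounds, including $t=1$. In an ordinary round, $\mathbf c_t^\star$ contains every center of $\mathbf c^\star$ within $r$ of $\theta_t$.

**Localization.** Fix an ordinary round $t$. Choose coordinates in which $\theta_t=0$, write $Z=X_t$, and evaluate all rules and losses at $Z$. Define
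$$Y(\mathbf c)=\sum_je^{Z\cdot c_j/2-|c_j|^2/8},\qquad Q(\mathbf c)=e^{-(\ell(\mathbf c,Z)-|Z|^2)/4}=\max_je^{Z\cdot c_j/2-|c_j|^2/4}.$$
Then $Q\le Y$, and $\mathbb EY(\mathbf c)=|\mathbf c|\le N$. Let $\Omega_t$ be the event
$$|Z|\le R,\qquad\mathbb E_{\rho_t}Y\le N^4,\qquad Y(\mathbf c^\star)\le N^4,\qquad Q(\mathbf c_t^\star)\ge N^{-3}.$$
Each condition fails with probability at most $N^{-3}$. The first follows from Gaussian concentration. The next two follow from Markov's inequality, since $\rho_t$ is independent of $Z$. For the last, take a center with $|c_j|^2\le2L$ and note that $Z\cdot c_j\ge-\sqrt{12}\,L$ with probability at least $1-N^{-3}$.

By definition of $Y$, every center satisfies
$$|Z-c_j|^2-|Z|^2\ge|c_j|^2/2-4\log Y(\mathbf c).\tag{10}$$
Averaging (10) over $j\sim p$ and using (8) gives
$$\exp(|\delta_{\mathbf c}|^2/8)\le N\,Y(\mathbf c)/Q(\mathbf c).\tag{11}$$

Let $\mathbf c^\circ$ be $\mathbf c$ with all centers of norm greater than $r$ deleted. If none remains, let $\mathbf c^\circ=((0,1))$. This operation does not depend on $Z$.

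Call $\mathbf c$ *regular* if $Q(\mathbf c)\ge N^{-18}$ and $Y(\mathbf c)\le N^5$. In that case $\ell(\mathbf c,Z)-|Z|^2\le72L$, and (10) gives
$$p_j\le Ne^{-(|Z-c_j|^2-\ell(\mathbf c,Z))/2}\le N^{47}e^{-|c_j|^2/4}.$$
Hence $\sum_{|c_j|>r}p_j(1+|c_j|^2)\le N^{-51}$. So some center survives the deletion, and the deletion changes $\delta_{\mathbf c}$ and $\sum_jp_j|c_j|^2$ by at most $Cr^2N^{-51}$. Since
$$S(\mathbf c,Z)-|Z|^2=2\sum_jp_j|c_j|^2-|\delta_{\mathbf c}|^2-2Z\cdot\delta_{\mathbf c}\tag{12}$$
and $R\le N$, on $\Omega_t$ every regular configuration satisfies
$$|\delta_{\mathbf c}-\delta_{\mathbf c^\circ}|\le1/N,\qquad|S(\mathbf c,Z)-S(\mathbf c^\circ,Z)|\le1/N.\tag{13}$$
Both $\mathbf c^\star$ and $\mathbf c_t^\star$ are regular on $\Omega_t$. Up to order they have the same localization, which we call $\mathbf b$.

**The gain of the comparator.** Put $\bar u=\mathbb E_{\rho_t}u_t=\rho_t(v_t\ge\varepsilon)+\varepsilon$, and
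$$g_t=\log\frac{u_t(\mathbf c_t^\star)}{\bar u},\qquad h_t=\mathbb E_{(\mathbf c,\mathbf c')\sim\tilde\rho_t^{\otimes2}}\big[\Gamma_t(\mathbf c,\mathbf c_t^\star)-\Gamma_t(\mathbf c,\mathbf c')^2\big].$$
We bound the normalizing constant of step 3 by symmetrization, as in Audibert (2009). By Jensen's inequality and the antisymmetry of $\Gamma_t$, it is at most
$$\mathbb E e^{-\Gamma_t}=\mathbb E\cosh\Gamma_t\le1+\mathbb E\Gamma_t^2,$$
with expectations under $\tilde\rho_t^{\otimes2}$. Consequently,
$$\rho_t^+(\mathbf c_t^\star)\ge e^{g_t+h_t}\rho_t(\mathbf c_t^\star).\tag{14}$$

Because $\tilde\rho_t$ depends on $Z$, we cannot apply (2) to $h_t$. We therefore compare with quantities built from $\rho_t$:
$$\delta^\circ=\mathbb E_{\rho_t}\delta_{\mathbf c^\circ},\qquad h_t^\circ=\mathbb E_{\rho_t^{\otimes2}}\big[\Gamma_t(\mathbf c^\circ,\mathbf b)-\Gamma_t(\mathbf c^\circ,\mathbf c'^\circ)^2\big],\qquad\zeta_t=|\delta^\circ|^2-|\delta_{\mathbf b}|^2-\frac{h_t^\circ}{\lambda}.$$
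The integrands of $h_t$ and $h_t^\circ$ are at most $1/8$ in absolute value. In particular $|\zeta_t|\le1/\lambda$.

**Lemma 2.** *In an ordinary round, $\mathbb E\zeta_t\le2/N$.*

*Proof.* Condition on the past. For fixed $\mathbf c,\mathbf c'$, put $s=S(\mathbf c^\circ,Z)-S(\mathbf c'^\circ,Z)$. By (12), $|s|\le2r^2+4\max_j|Z\cdot c_j|$, where the maximum is over at most $2N$ centers of norm at most $r$. So $|s|\le6r^2\le1/(16\lambda)$ outside an event of probability $4Ne^{-r^2/2}$. Proposition 1 gives $\mathbb Es^2\le4r^2B+1$, and Cauchy–Schwarz then yields
$$\mathbb E|s-\operatorname{clip}(\lambda s)/\lambda|\le1/N.$$
Let $\sigma^2=\mathbb E_{\rho_t}\|\delta_{\mathbf c^\circ}-\delta^\circ\|_2^2$. Then
$$\mathbb E_{\rho_t}\|\delta_{\mathbf c^\circ}\|_2^2=\|\delta^\circ\|_2^2+\sigma^2,\qquad\mathbb E_{\rho_t^{\otimes2}}\|\delta_{\mathbf c^\circ}-\delta_{\mathbf c'^\circ}\|_2^2=2\sigma^2.$$
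By (2) and Proposition 1,
$$\mathbb Eh_t^\circ/\lambda\ge\|\delta^\circ\|_2^2+\sigma^2-\|\delta_{\mathbf b}\|_2^2-2\lambda B\sigma^2-2/N.$$
The claim follows because $2\lambda B\le1$. ∎

**Lemma 3.** *In an ordinary round, on $\Omega_t$,*
$$|\hat\theta_t-\theta_t|^2\le|\delta_{\mathbf c^\dagger}(X_t)-\theta_t|^2+\zeta_t+\frac{g_t+h_t}{\lambda}+\frac7{\lambda N}.$$

*Proof.* We keep $\theta_t=0$. Since $|Z|\le R$, projection gives $|\hat\theta_t|\le|\tilde\theta_t|$. Integrating (9) along the rounding gives $|\delta_{\mathbf c^\star}-\delta_{\mathbf c^\dagger}|\le CN\cdot N^{-5/2}\le1/N$. Together with (13) and $|\delta_{\mathbf b}|\le r$, this implies $|\delta_{\mathbf b}|^2\le|\delta_{\mathbf c^\dagger}|^2+4r/N$. It thus suffices to prove
$$|\tilde\theta_t|^2\le|\delta^\circ|^2+\frac{g_t+h_t-h_t^\circ}{\lambda}+\frac6{\lambda N}.\tag{15}$$

Let $\bar Q=\mathbb E_{\rho_t}Q\le N^4$, so that $v_t=Q/\bar Q$. Then $v_t(\mathbf c_t^\star)\ge\varepsilon$, whence $u_t(\mathbf c_t^\star)\ge1$ and $g_t\ge-\varepsilon$. The second term of $u_t$ gives $e^{g_t}\ge N^{-10}/(\bar Q\bar u)$. Since $u_t\le2v_t/\varepsilon$, inequality (11) yields
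$$\mathbb E_{\tilde\rho_t}\exp(|\delta_{\mathbf c}|^2/8)\le\frac{2N\,\mathbb E_{\rho_t}Y}{\varepsilon\bar Q\bar u}\le N^{23}e^{g_t}.\tag{16}$$

*Case $g_t>1$.* Jensen's inequality, (16) and (7) give $|\tilde\theta_t|^2\le8g_t+184L\le g_t/(2\lambda)$. As $|h_t-h_t^\circ|\le1/4$, this proves (15).

*Case $g_t\le1$.* Now $1+\varepsilon v_t(\mathbf c_t^\star)=e^{g_t}\bar u\le3$, so $\bar Q\ge N^{-10}/2$. Every configuration in the set $\mathcal G=\{v_t\ge\varepsilon,\ Y\le N^5\}$ is therefore regular. Moreover,
$$\rho_t(v_t\ge\varepsilon)=\bar u-\varepsilon\ge e^{-g_t}-\varepsilon\ge1-g_t-\varepsilon,\qquad\rho_t(Y>N^5)\le1/N.$$
Let $\mu$ be the restriction of $\rho_t/(1+\varepsilon)$ to $\mathcal G$. Then $\mu\le\rho_t$ and $\mu\le\tilde\rho_t$. Its mass is at least $1-\kappa$, where $\kappa=g_t+3/N\in[2/N,2]$.

On $\mathcal G\times\mathcal G$, the integrands of $h_t$ and $h_t^\circ$ differ by at most $3\lambda/N$, by (13). The measures $\rho_t^{\otimes2}-\mu^{\otimes2}$ and $\tilde\rho_t^{\otimes2}-\mu^{\otimes2}$ each have mass at most $2\kappa$. Hence
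$$|h_t-h_t^\circ|\le3\lambda/N+\kappa/2.\tag{17}$$
Next, (16) gives $\mathbb E_{\tilde\rho_t}[|\delta_{\mathbf c}|\mathbf 1\{|\delta_{\mathbf c}|>r\}]\le re^{-r^2/8}eN^{23}\le r/N$. Splitting off $\mu$ from both averages, we obtain
$$|\tilde\theta_t-\delta^\circ|\le1/N+2r\kappa+r/N\le3r\kappa.$$
Since $|\delta^\circ|\le r$ and $\kappa\le2$, it follows that
$$|\tilde\theta_t|^2\le|\delta^\circ|^2+24r^2\kappa\le|\delta^\circ|^2+\kappa/(2\lambda).$$
Combining this with (17) proves (15). ∎

**Conclusion.** For a birth round set $\Omega_t=\{|Z_t|\le R\}$, and let $\Omega=\bigcap_{t\le T}\Omega_t$. Then $\mathbb P(\Omega^c)\le4N^{-2}$.

Suppose that $\Omega$ holds and a birth round adds $m$ pairs. Their centers are lattice points within $r+R\le N$ of $X_t$, and the birth kernel chooses among at most $N^{5d}$ lattice points. With the convention $\rho_1(\mathbf c_1^\star)=1$, this gives
$$\rho_{t+1}(\mathbf c_{t+1}^\star)\ge N^{-1}2^{-m}N^{-(5d+1)m}\rho_t(\mathbf c_t^\star)\ge N^{-8dm}\rho_t(\mathbf c_t^\star).$$
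In an ordinary round, the mass is multiplied by at least $(1-1/N)e^{g_t+h_t}$, by (14). The final mass is at most one, so on $\Omega$
$$\sum_{t\ \mathrm{ordinary}}(g_t+h_t)\le8kdL+2.$$

The loss in any round is at most $(R+|Z_t|)^2$. Birth rounds therefore cost at most $4kR^2$ on $\Omega$. By Cauchy–Schwarz, the expected total loss on $\Omega^c$ is at most $CR^2$. Lemma 2 and $|\zeta_t|\le1/\lambda$ give $\mathbb E[\mathbf 1_\Omega\sum_{t\ \mathrm{ordinary}}\zeta_t]\le2+4/(\lambda N)$. Summing Lemma 3, we arrive at
$$\sum_t\mathbb E|\hat\theta_t-\theta_t|^2\le\sum_t\mathcal R(\theta_t,\delta_{\mathbf c^\dagger})+\frac{8kdL+C}{\lambda}+CkR^2.$$
Since $R^2\le2d+12L$, the theorem follows. ∎

### 5.3 Proofs of Corollaries 1 and 2

The sum $\sum_t\mathcal R(\theta_t,\delta)$ is $T$ times the Bayes risk of $\delta$ under the empirical distribution of the means. It is therefore minimized by $\delta_{\mathbf c}$, where $\mathbf c$ lists the distinct values with their multiplicities. Theorem 1 applied to this $\mathbf c$ gives Corollary 1.

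The infimum in (1) is at least the sum of the corresponding infima over the runs of the restarted procedure, so we may add the bounds of Corollary 1. The value of $L$ doubles from one run to the next, and the last run has parameter at most $\max(d,N_0,T^2)$. The sum is at most a constant times its last term, which gives Corollary 2. ∎

### 5.4 Proof of Theorem 2

The upper bound is Corollary 2. For the lower bound we follow the principle of Polyanskiy and Wu (2021) and look for perturbations of a mixture that are amplified by differentiation. To gain the factor $d$, we place the centers on a line and move them orthogonally to it.

**Lemma 4.** *There is a universal $C_1$ such that the following holds for all $q\ge1$ and $d\ge2$. There exist $D\ge qd/4$, $\alpha>0$ with $\alpha^{-2}\le C_1^qd^3$, and a smooth family of $q$-point distributions $G_a$, $a\in[-\alpha,\alpha]^D$, supported in a common bounded subset of $\mathbb R^d$. Their mixture densities $f_a=G_a*\varphi$ and posterior mean rules $\delta_a$ satisfy:*

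1. *The Fisher information of $f_a$ for each coordinate of $a$ is at most $4$.*
2. *There is a measure $\nu$ such that, for all $a,a'$, we have $\nu(dx)\le2f_a(x)dx$ and $\|\delta_a-\delta_{a'}\|_{L^2(\nu)}\ge\sqrt q\,|a-a'|/10$.*

*Proof.* Put $y_j=j/(2\sqrt q)$ for $1\le j\le q$, and
$$g(y)=\frac1q\sum_j\varphi(y-y_j),\qquad p_j(y)=\frac{\varphi(y-y_j)}{q\,g(y)}.$$
Write $\|\cdot\|_g$ for the norm of $L^2(g)$.

*Conditioning.* We claim that every $\psi=\sum_j\beta_jp_j$ satisfies
$$\max_j|\beta_j|\le K\|\psi\|_g,\qquad K=C^q\ge1.\tag{18}$$
Let $P_j$ be the Lagrange polynomials of the nodes $y_j$. Put $\tilde P_j(y)=\mathbb EP_j(y+\mathrm i\xi)$, where $\xi\sim\mathcal N(0,1)$. Then $\tilde P_j*\varphi=P_j$, so $\beta_j=q\langle\tilde P_j,\psi\rangle_g$. For complex $w$,
$$|P_j(w)|\le\frac{\big(2\sqrt q(|w|+\sqrt q)\big)^{q-1}}{(j-1)!\,(q-j)!}\le\frac{\big(4\sqrt q(|w|+\sqrt q)\big)^{q-1}}{(q-1)!}.$$
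When $y\sim g$, the variable $|y|+|\xi|$ has $L^{2q}$ norm at most $C\sqrt q$. Hence $\|\tilde P_j\|_g\le C^q$, which proves (18). In particular the $p_j$ are linearly independent.

*A subspace with large derivatives.* Write $g=e^V\varphi$, so that $|V'|\le\sqrt q/2$. In the span of the $p_j$, consider the functions $\psi$ for which $\chi=\psi e^{V/2}$ is orthogonal in $L^2(\varphi)$ to all polynomials of degree less than $\lfloor q/2\rfloor$. They form a space of dimension $s\ge q/2$. Expanding $\chi$ in Hermite polynomials gives
$$\|\psi'\|_g=\|\chi'-V'\chi/2\|_{L^2(\varphi)}\ge\big(\sqrt{\lfloor q/2\rfloor}-\sqrt q/4\big)\|\psi\|_g.$$
For $q\ge2$ the last factor is at least $\sqrt q/4$. Thus, for every $q\ge1$, this space satisfies
$$\|\psi'\|_g^2+\|\psi\|_g^2\ge(q/16)\|\psi\|_g^2.\tag{19}$$
Let $\psi_i=\sum_j\beta_{ij}p_j$, $i\le s$, be an orthonormal basis of it.

*The family.* Let $D=s(d-1)$, and write $a=(a_1,\dots,a_s)$ with $a_i\in\mathbb R^{d-1}$. Let $G_a$ be uniform on the points $(y_j,v_j(a))$, where $v_j(a)=\sum_i\beta_{ij}a_i$. Applying (18) coordinatewise gives $|v_j(a)|\le K|a|$. Set $\alpha=\gamma/(K^2d\sqrt D)$ for a small universal $\gamma>0$. Then $\alpha^{-2}\le C_1^qd^3$, and on the cube
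$$\max_j|v_j(a)|\le\eta:=\gamma/(Kd).$$
For $x=(y,z)\in\mathbb R\times\mathbb R^{d-1}$, we have $f_a(x)=g(y)\varphi(z)\Lambda_a(x)$, where $\Lambda_a=\sum_jp_j(y)E_{v_j(a)}(z)$.

The Fisher information in a unit direction $b$ is the squared $L^2(g\otimes\varphi)$ norm of
$$\Lambda_a^{-1/2}\sum_jp_jE_{v_j(a)}\;v_j(b)\cdot(z-v_j(a)).$$
At $a=0$ this function is $\sum_i\psi_i(y)\,b_i\cdot z$, which has norm $1$. For general $a$ it differs from that by at most $CK\eta(1+|z|)^2e^{2\eta(1+|z|)}$, whose norm is at most $CK\eta d=C\gamma$. This proves the first claim for small $\gamma$.

Let $\nu$ be the restriction of $g\otimes\varphi$ to $\{|z|^2\le10(d-1)\}$. On this set $|\log E_{v_j(a)}|\le4\eta\sqrt d$, so $\Lambda_a\ge1/2$. By Markov's inequality and rotational symmetry, $\nu$ has mass at least $0.9$, and the truncated second moment matrix of $z$ is at least $0.7I$. By (9), the derivative of $\delta_a$ at $a=0$ in the unit direction $b$ is
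$$\Big(\sum_i\psi_i'(y)\,b_i\cdot z,\ \sum_i\psi_i(y)\,b_i\Big).$$
By (19), its $L^2(\nu)$ norm is at least $\sqrt q/5$.

At a general $a$, on the support of $\nu$, the posterior weights differ from $(p_j)$ by at most $C\eta\sqrt d$ in $\ell_1$. The centers have norm at most $C\sqrt q$ and have moved by at most $\eta$. Also $|v_j(b)|\le K$ and $|z|\le C\sqrt d$. By (9), the derivative therefore differs from its value at $0$ by at most $C\sqrt q\,Kd\eta\le\sqrt q/10$, for small $\gamma$. Integrating along the segment from $a$ to $a'$ proves the second claim. ∎

Give the coordinates of $a$ independent priors with density $\alpha^{-1}\cos^2(\pi u/(2\alpha))$ on $[-\alpha,\alpha]$. This density has Fisher information $I_0=\pi^2/\alpha^2$. The van Trees inequality (Gill and Levit, 1995) states that if the data have Fisher information at most $I$ for a coordinate, then every estimator of that coordinate has Bayes mean squared error at least $1/(I+I_0)$.

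Given an estimated rule $\hat\delta$, let $\hat a$ minimize $\|\hat\delta-\delta_{a'}\|_{L^2(\nu)}$ over $a'$ in the cube. Lemma 4 and the triangle inequality give $\|\hat\delta-\delta_a\|^2_{L^2(f_a)}\ge q|\hat a-a|^2/800$. Hence
$$\mathbb E\|\hat\delta-\delta_a\|_{L^2(f_a)}^2\ge\frac{qD}{800(I+I_0)}.\tag{20}$$

Take $q=\min(k,\lfloor\gamma'\log T\rfloor)$, with a universal $\gamma'>0$ small enough that $I_0\le T^{1/8}d^3$ for $T\ge N_0$. Let $J=\lfloor k/q\rfloor\ge k/(2q)$. Draw $J$ independent parameters from the prior, and translate the $i$th resulting distribution by $(iH,0,\dots,0)$. Divide time into $J$ blocks of length at least $T/(2k)$. In block $i$, draw the means independently from the $i$th distribution. The sequence has at most $k$ values.

The comparator in (1) may apply to each $x$ the Bayes rule of the copy whose offset is nearest to $x$. As $H\to\infty$, the probability of choosing the wrong copy is exponentially small in $H^2$, while the resulting loss is $O(J^2H^2)$. The expected infimum in (1) is thus at most the sum over rounds of the blockwise Bayes risks, plus $o(1)$.

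In the $t$th round of a block, the forecaster applies to the new observation a rule determined by the past and by its own randomness. Its excess over the Bayes risk is the left side of (20). We may take $I=4(t-1)$, because the other blocks are independent of the current parameter. Letting $H\to\infty$, we get
$$\mathcal V_T(k,d)\ge\frac{JqD}{3200}\log\Big(1+\frac{2T}{kI_0}\Big).$$
Finally $kI_0\le T^{1/8}kd^3\le T^{7/8}$ and $JqD\ge kqd/8$. This proves the theorem. ∎

### 5.5 Proof of Theorem 3

Write the sample as $X_t=\theta_t+Z_t$, with the $\theta_t$ drawn independently from the mixing distribution. The Bayes rule is $\delta_f(x)=x+\nabla\log f(x)$. The procedure of Corollary 2 outputs $\hat\theta_t=\hat\delta_t(X_t)$, where the function $\hat\delta_t$ depends only on the past. By orthogonality,
$$\sum_{t=1}^n\mathbb E\|\hat\delta_t-\delta_f\|_{L^2(f)}^2=\sum_{t=1}^n\mathbb E\big[|\hat\theta_t-\theta_t|^2-\mathcal R(\theta_t,\delta_f)\big]\le\mathbb E\,\mathrm{Reg}_n.$$
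Apply Corollary 2 conditionally on the means. By convexity, $\hat s(x)=n^{-1}\sum_t\hat\delta_t(x)-x$ satisfies the upper bound.

For the lower bound, use the construction of Section 5.4 with $T=n$, and let $f$ be the equal mixture of the $J$ translated densities. The error of $\hat s$ equals the excess Bayes risk of the rule $\hat\delta(x)=x+\hat s(x)$. By the same comparator as before, this is at least the average over the copies of $\|\hat\delta-\delta_a\|^2_{L^2(f_a)}$, minus $o(1)$ as $H\to\infty$. Even when the copy of each observation is revealed, the Fisher information for a coordinate is at most $4n/J$. Since $I_0\le n/J$, inequality (20) gives $\mathcal M_n(k,d)\ge JqD/(4000n)$, as required. ∎

## Appendix A: Extension to clusters of positive dimension

The same algorithm competes with all measurable rules when each cluster is spread along a low-dimensional subspace. Only the intrinsic dimension enters the exponent, and the algorithm does not need to know it.

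**Corollary 3.** *Suppose that the means lie in a union of $k$ sets, each of diameter at most $1$ and contained in an affine subspace of dimension at most $m$. If $N\ge\max(T^2,d,N_0)$, then Algorithm 1 satisfies*
$$\mathrm{Reg}_T\le Ckd\,(L+2)^{m+2}(\log L)^2.$$

*Proof.* We use moment matching, as in Ghosal and van der Vaart (2001). Assign each mean to one set. Let $G_i$ be the counting measure of the means assigned to set $i$, and let $T_i$ be its mass. Put $M=\lceil L\rceil$. By Carathéodory's theorem, there is a positive measure $G_i'$, carried by at most $\binom{M+m}{m}\le(L+2)^m$ atoms of $G_i$, with the same moments as $G_i$ of degrees $0$ to $M$.

Place the origin in set $i$. By (4), the function $\int E_c\,d(G_i-G_i')(c)$ and its gradient both have $L^2(\varphi)$ norm at most
$$2T_i\sum_{j\ge M}(j!)^{-1/2}\le4T_i/N.$$
It follows that $(G_i-G_i')*\varphi$ and its gradient have $L^1(\mathbb R^d)$ norms at most $4T_i/N$ and $8\sqrt d\,T_i/N$, respectively.

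Round each mass of $\sum_iG_i'$ up to a multiple of $T/N$, which adds at most $T^2/N$ in total. Call the result $G''$. Up to scale, it is a configuration $\mathbf c\in\mathcal C$ with $|\mathbf c|\le k(L+2)^m$ and $\max_t\ell(\mathbf c,\theta_t)\le1$. With $f=\sum_iG_i*\varphi$ and $\tilde f=G''*\varphi$, we have
$$\|f-\tilde f\|_{L^1}\le C,\qquad\|\nabla f-\nabla\tilde f\|_{L^1}\le C\sqrt d.$$

The best rule in (1) is $\delta^\star(x)=x+\nabla\log f(x)$. The cumulative excess risk of $\delta_{\mathbf c}$ over it equals $\int|\delta^\star-\delta_{\mathbf c}|^2f$, and
$$f(\delta^\star-\delta_{\mathbf c})=(\nabla f-\nabla\tilde f)-(f-\tilde f)(\delta_{\mathbf c}-x).$$
If $x$ is within $R$ of some mean, then by (8) both rules are within $CR$ of $x$. This region therefore contributes at most $CR(\sqrt d+R)\le CR^2$ to the excess risk. By (8) and Cauchy–Schwarz, its complement contributes at most $CTR^2N^{-3/2}\le CR^2$. Applying Theorem 1 to $\mathbf c$ completes the proof. ∎
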